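\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ts}{\theta^\star}
\newcommand{\hth}{\widehat\theta}
\newcommand{\bth}{\bar\theta}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\bf Recursive Learning at Every Horizon: Sharp Finite-Sample Risk of Weighted Training in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
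Suppose that a model is refitted in every round on $n$ fresh real observations and $m$ synthetic observations from its predecessor. For generalized linear models, He, Xu and Cheng derived the limiting error of weighted maximum likelihood and its optimal weight, which is the reciprocal of the golden ratio when $n=m$. Their theorem fixes the dimension $d$ and sends $n$ and $m$ to infinity before the number of rounds. We prove a finite-sample version that holds in all rounds, with dimension-free constants and a remainder of optimal order. At the optimal weight, the long-run error is the Cram\'er--Rao bound for $\neff=(n+\sqrt{n^2+4nm})/2$ real observations, up to a relative error $O(d/\neff)$. This remains true when $n=1$ and when $d$ is much larger than $n$, where unweighted mixing provably collapses. The theorem also covers observations whose source is uncertain, for which we find the optimal weights in closed form. Finally, for Gaussian linear regression with $d$ proportional to $n$, we derive the formula that replaces the classical one and the exact threshold at which the error diverges.
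\end{abstract}

\section{Introduction}

Generative models are increasingly trained on the output of earlier models. If each generation sees only its predecessor's output, estimation errors accumulate and the fitted distribution drifts away from the truth. This is called \emph{model collapse} \citep{shumailov}. It can be prevented by accumulating all past data \citep{gerstgrasser,dey}, or by mixing a fixed real dataset with a limited amount of synthetic data \citep{bertrand}. Both remedies require the original data to be kept.

In the \emph{fresh data augmentation} framework of \citet{alemohammad}, no data are kept. Each round uses $n$ new real observations and $m$ observations drawn from the last fitted model. \citet{he} proposed giving total weight $w$ to the real log-likelihood and $1-w$ to the synthetic one. For generalized linear models (GLMs) with Fisher information $\Sigma_0$, their Theorem~2 states that
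\begin{equation}\label{eq:old}
\lim_{t\to\infty}\ \lim_{\substack{n,m\to\infty\\ n/m\to k}} n\,\E\|\hth_t-\ts\|^2=C(w,k)\tr(\Sigma_0^{-1}),
\qquad C(w,k)=\frac{w^2+(1-w)^2k}{2w-w^2}.
\end{equation}
The right side is smallest at $w^\star=(\sqrt{k^2+4k}-k)/2$.

The order of the limits in \eqref{eq:old} matters. Collapse concerns many rounds at fixed sample sizes, so \eqref{eq:old} does not by itself exclude it. The result also fixes $d$, $w$ and $k$, whereas weighting helps most when $k$ and $w^\star$ are close to zero. Finally, it requires the source of every observation to be known. \citet{he} leave uncertain sources as an open problem.

The closest later work is that of \citet{garg}. They obtain long-run risks for minimum-norm interpolation and ridge regression in overparameterized linear models, including variants with changing designs, and recover the golden ratio for interpolation. Those estimators are linear in the responses. \citet{wu} characterize collapse in networks of models, with finite-sample results for linear regression and asymptotic results for M-estimators. Non-asymptotic upper bounds for iterated maximum likelihood are known when data accumulate \citep{barzilai}, including high-dimensional ranking models over polynomially many rounds \citep{jin}. Training on unlabelled mixtures is studied by \citet{amin} and \citet{bakshi}. To our knowledge, the following questions have remained open.
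\begin{itemize}
\item[Q1:] Does the constant in \eqref{eq:old} describe a nonlinear GLM at finite sample sizes and at all times? How many real observations does each round need?
\item[Q2:] What are the optimal weights when we know only the probability that each observation is real?
\item[Q3:] What replaces \eqref{eq:old} when the dimension is too large for it to hold?
\end{itemize}
Our contributions are as follows.
\begin{itemize}
\item[(1)] \textbf{A Sharp Formula at Every Horizon.} Theorem~\ref{thm:main} gives the error in every round, with the exact leading constant. The remainder is of optimal order and has no logarithmic factors. Its constant does not depend on $d$, $n$, $m$, $w$ or $t$.
\item[(2)] \textbf{Fewer Real Observations than Parameters.} At the optimal weight, the formula is accurate as soon as $d$ is small compared with $n+\sqrt{nm}$. One real observation per round is enough. Naive mixing needs $d$ to be small compared with $n$ (Corollary~\ref{cor:labelled}).
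\item[(3)] \textbf{Optimal Weights for Uncertain Sources.} If observation $i$ is real with probability $\pi_i$, its optimal weight is affine in $\pi_i$. The formula for $w^\star$ survives with $k$ replaced by $\sum_i\pi_i^2/\sum_i(1-\pi_i)$ (Theorem~\ref{thm:weights}).
\item[(4)] \textbf{The Proportional Regime.} For Gaussian linear regression with $d\asymp n\asymp m$ and $d<n+m$, we find the exact long-run error and the divergence threshold (Theorem~\ref{thm:prop}). The golden-ratio weight can diverge while another weight is stable. Too much weight on real data can also cause divergence.
\end{itemize}

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} treats GLMs, Section~\ref{sec:prop} treats the proportional regime, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We first fix notation. We then describe a training scheme that contains the one of \citet{he} as a special case.

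\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix or multilinear form. The closed ball with centre $\theta$ and radius $r$ is $\mathbb B(\theta,r)$. For a multilinear form $T$, we write $T[u,\dots]$ for the result of filling some or all of its arguments.

Except in Theorem~\ref{thm:prop} and its proof, the positive constants $c$, $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the constants in Assumptions~\ref{ass:design} and~\ref{ass:smooth} below. Their values may change from line to line.

\subsection{Recursive Training and Model Collapse}

An observation consists of a covariate matrix $X\in\R^{d_X\times d}$ with known law and a response $Y$. Under $\Prob_\theta$, the conditional density of $Y$ with respect to a fixed measure is
\[
\exp\{(X\theta)^\top S(y)-A(X\theta)\}.
\]
We abbreviate $S=S(Y)$ and define
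\[
\ell(\theta)=A(X\theta)-S^\top X\theta,\qquad H(\theta)=\E[X^\top\nabla^2A(X\theta)X],\qquad \Sigma_0=H(\ts),
\]
where $\ts\in\Theta$ is the true parameter.

Fix probabilities $\pi_1,\dots,\pi_N\in[0,1]$ and nonnegative weights $a_1,\dots,a_N$ with sum one. Training proceeds as follows.
\begin{quote}
\textbf{Initialization.} Let $\hth_0$ maximize over $\Theta$ the likelihood of $n_0\ge1$ real observations.

\textbf{Data collection in round $t\ge1$.} Given the past, draw $N$ independent observations, the $i$-th from $\pi_i\Prob_{\ts}+(1-\pi_i)\Prob_{\hth_{t-1}}$. Let $\ell_{t,i}$ be its loss.

\textbf{Weighted training.} Let $\hth_t$ minimize $\sum_i a_i\ell_{t,i}(\theta)$ over $\Theta$.
\end{quote}
Ties are broken by any measurable rule. The error in round $t$ is $\Err_t=\E\|\hth_t-\ts\|^2$. Three summaries of the weights will matter:
\[
w=\sum_i a_i\pi_i,\qquad v=\sum_i a_i^2,\qquad \kappa=d\max_i a_i .
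\]
Here $w$ is the expected weight on real data, which we assume to be positive. The number $\kappa$ measures the largest leverage of a single observation. We set
\begin{equation}\label{eq:rt}
r_0=\frac1{n_0},\qquad r_t=(1-w)^2r_{t-1}+v,\qquad r_\infty=\frac{v}{2w-w^2},\qquad R=d\,r_\infty .
\end{equation}

The scheme of \citet{he} is the \emph{labelled case}. It has $n_0=n$, with $n$ indices satisfying $(\pi_i,a_i)=(1,w/n)$ and $m$ indices satisfying $(\pi_i,a_i)=(0,(1-w)/m)$. In that case $r_\infty=C(w,k)/n$ with $k=n/m$.

The next definition adapts their notion of collapse to problems whose dimension may grow.

\begin{definition}
A sequence of training problems \emph{collapses} if $\limsup_{t\to\infty}\Err_t$ is bounded away from zero along the sequence.
\end{definition}

\section{Weighted Recursive Training}\label{sec:main}

We first determine the error for given weights, and then optimize the weights.

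\subsection{Generalized Linear Model}

Let $K\ge1$ and $K_1,K_2,\ldots$ be finite constants.

\begin{assumption}\label{ass:design}
The set $\Theta$ is compact and convex, and $\mathbb B(\ts,1/K)\subset\Theta\subset\mathbb B(0,K)$. For every unit vector $u$ and every $\theta\in\Theta$,
\[
\E\exp(\|Xu\|^2/K^2)\le2,\qquad H(\theta)\succeq I/K .
\]
\end{assumption}

\begin{assumption}\label{ass:smooth}
Almost surely, $X\Theta$ lies in the interior of the domain of $A$. There is a measurable $h_0(X)\ge1$ such that $h(X,\theta)=h_0(X)+K\max\{A(X\theta),0\}$ satisfies, for all $\theta\in\Theta$ and all integers $p\ge1$,
\[
\max_{1\le j\le4}\|\nabla^jA(X\theta)\|\le h(X,\theta),\qquad
\E_\theta\big[h(X,\theta)^p+\|S\|^p\big]\le K_p .
\]
\end{assumption}

These conditions hold with dimension-free constants for linear, logistic and Poisson regression, when the covariates are isotropic and sub-Gaussian and $\Theta$ is as above. In all three models we may take $h_0=1$. For the lower bound on $H$, note that $\E[(Xu)^2\mathbf 1\{|X\theta|\le b\}]\ge1/2$ for a large constant $b$, and that $A''$ is bounded below on $[-b,b]$. The coordinates of $X$ need not be independent. In fixed dimension, the conditions also hold for every minimal exponential family ($X=I$) when $\Theta$ lies in the interior of the natural parameter space.

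Thus all four model classes listed by \citet{he} are covered. We do ask for one more derivative and for more moments than their general conditions. Some constraint on the parameter is unavoidable at finite sample sizes. In logistic regression the data are separable with positive probability, and then no unconstrained maximizer exists.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:design} and~\ref{ass:smooth}, there are constants $c,C>0$ such that the following holds whenever $\kappa\le c$. For every $t\ge0$,
\begin{equation}\label{eq:main}
\big|\Err_t-r_t\tr(\Sigma_0^{-1})\big|\le C\,\zeta_t(\zeta_t+\kappa),
\qquad \zeta_t=R+\Big(1-\frac w4\Big)^t\frac d{n_0}.
\end{equation}
Moreover,
\begin{equation}\label{eq:lower}
\limsup_{t\to\infty}\Err_t\ge c\min\{1,R\}.
\end{equation}
\end{theorem}

Since $\tr(\Sigma_0^{-1})\asymp d$, the predicted long-run error is of order $R$, and \eqref{eq:main} gives
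\begin{equation}\label{eq:relative}
\limsup_{t\to\infty}\left|\frac{\Err_t}{r_\infty\tr(\Sigma_0^{-1})}-1\right|\le C(R+\kappa).
\end{equation}
So, when leverages are small, the formula is accurate whenever it predicts a small error. By \eqref{eq:lower}, the scheme collapses when $R$ stays bounded away from zero. No condition is placed on $n_0$, so the initial model need not be accurate. In the labelled case we obtain the following.

\begin{corollary}\label{cor:labelled}
Consider the labelled case under Assumptions~\ref{ass:design} and~\ref{ass:smooth}, with any $n,m\ge1$. Put $k=n/m$ and $\neff=(n+\sqrt{n^2+4nm})/2$.
\begin{itemize}
\item[(1)] \textnormal{\textbf{Uniformity in Time.}} There is a constant $C'$, depending also on $w$ and $k$, such that
\[
\sup_{t\ge0}\big|\Err_t-r_t\tr(\Sigma_0^{-1})\big|\le C'(d/n)^2 .
\]
In particular, the limits in \eqref{eq:old} may be taken in either order or jointly, with $\limsup$ or $\liminf$ for an inner limit in $t$.
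\item[(2)] \textnormal{\textbf{Optimal Weighting.}} If $w=(\sqrt{k^2+4k}-k)/2$ and $d\le c\,\neff$, then
\[
\limsup_{t\to\infty}\left|\frac{\neff\,\Err_t}{\tr(\Sigma_0^{-1})}-1\right|\le\frac{Cd}{\neff}.
\]
\item[(3)] \textnormal{\textbf{Naive Mixing.}} If $w=n/(n+m)$ and $d\le c(n+m)$, then
\[
\limsup_{t\to\infty}\Err_t\ge c\min\{1,d/n\}.
\]
\end{itemize}
\end{corollary}

For example, with one real observation per round and $d=o(\sqrt m)$, the long-run error at the optimal weight is $(1+o(1))\tr(\Sigma_0^{-1})/\sqrt m$. More generally, if $n\le d=o(\sqrt{nm})$, then optimal weighting is consistent while naive mixing collapses at the same sample sizes.

\begin{remark}[The order of the remainder is optimal]
Take linear regression with standard Gaussian covariates and noise, $\ts=0$, $\Theta=\mathbb B(0,1)$ and $w=1$. Then $R=\kappa=d/n$. The squared norm $U$ of the least squares estimator is a ratio $\chi^2_d/\chi^2_{n-d+1}$ of independent variables, and this estimator equals $\hth_t$ when $U\le1$. For small $d/n$,
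\[
\Err_t\ge\E U-\E U^3\ge\frac d{n-d-1}-C\Big(\frac dn\Big)^3\ge\frac dn+\frac12\Big(\frac dn\Big)^2 .
\]
\end{remark}

\begin{remark}[Method]
Bounds for a single fit, such as those of \citet{ostrovskii} and \citet{chardon}, do not suffice here. The recursion remembers about $1/w$ rounds, so a small bias in each round can add up. We show that, in the mean parametrization, the leading bias of one round vanishes at $\ts$. We then follow truncated moments of orders one to three through time.

The tools have well-known precedents. Leave-one-out stability comes from \citet{bousquet} and \citet{elkaroui}, and \citet{jin} use leave-one-out arguments for accumulating data. Our Lyapunov function uses the three-point identity of \citet{chenteboulle}. Summing one-step errors of test functions follows the weak error analysis of \citet{talay}.
\end{remark}

\subsection{Optimal Weights for Uncertain Sources}

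Now let $\pi_i$ be a calibrated probability that observation $i$ is real, obtained for instance from metadata. Our sampling model assumes that the list of scores is the same in each round, and that a score is independent of the observation given its source. Let
\[
n=\sum_i\pi_i,\qquad m=\sum_i(1-\pi_i)
\]
be the expected numbers of real and synthetic observations, both assumed positive. Define
\begin{equation}\label{eq:opt}
k_\pi=\frac{\sum_i\pi_i^2}{m},\quad
w^\star=\frac{\sqrt{k_\pi^2+4k_\pi}-k_\pi}{2},\quad
\neff=n+mw^\star,\quad
a_i^\star=\frac{w^\star+(1-w^\star)\pi_i}{\neff}.
\end{equation}

\begin{theorem}\label{thm:weights}
The vector $a^\star$ is the unique minimizer of $r_\infty$, and the minimum is $1/\neff$. Suppose that Assumptions~\ref{ass:design} and~\ref{ass:smooth} hold and $d\le c\,\neff$. Then training with $a^\star$ satisfies
\[
\limsup_{t\to\infty}\left|\frac{\neff\,\Err_t}{\tr(\Sigma_0^{-1})}-1\right|\le\frac{Cd}{\neff},
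\]
and training with any weights for which $\kappa\le c$ satisfies
\[
\limsup_{t\to\infty}\Err_t\ge\Big(1-C\kappa-\frac{Cd}{\neff}\Big)\frac{\tr(\Sigma_0^{-1})}{\neff}.
\]
\end{theorem}

If every $\pi_i$ is $0$ or $1$, then $k_\pi=n/m$, and we recover the weights of \citet{he} and the value of $\neff$ in Corollary~\ref{cor:labelled}. If all $\pi_i$ are equal, we recover naive mixing. In general,
\[
\frac n2+\Big(m\sum_i\pi_i^2\Big)^{1/2}\le\neff\le n+\Big(m\sum_i\pi_i^2\Big)^{1/2}.
\]
Hence it is enough to identify a fixed fraction of the real observations to keep $\neff$ of order $n+\sqrt{nm}$.

\section{Linear Regression in the Proportional Regime}\label{sec:prop}

When $d$, $n$ and $m$ are comparable, the remainder in \eqref{eq:main} has the same order as the main term. For Gaussian linear regression we can compute the error exactly in this regime.

Let $X^\top\sim\mathcal N(0,I_d)$ and $Y\mid X\sim\mathcal N(X\theta,1)$. We consider the labelled case with $\Theta=\R^d$, so each round is weighted least squares. The initial estimator may be any estimator with finite mean squared error.

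\begin{theorem}\label{thm:prop}
Fix $w\in(0,1)$. Let $n\to\infty$ with $n/m\to k\in(0,\infty)$ and $d/n\to\gamma\in(0,1+1/k)$. Let $u$ be the unique solution of
\begin{equation}\label{eq:u}
\frac{w}{1-w}=\frac{u\{1-\gamma k(1-u)\}}{(1-u)(1-\gamma u)},
\qquad \max\Big\{0,1-\frac1{\gamma k}\Big\}<u<\min\Big\{1,\frac1\gamma\Big\},
\end{equation}
and put $D=2-(1+\gamma)u-2\gamma k(1-u)^2$.
\begin{itemize}
\item[(1)] If $D>0$, then
\[
\lim_{n\to\infty}\lim_{t\to\infty}\Err_t=\frac{\gamma\{u^2+k(1-u)^2\}}{uD}.
\]
\item[(2)] If $D<0$, then for all large $n$, $\Err_t$ tends to infinity geometrically in $t$.
\end{itemize}
\end{theorem}

The number $u$ acts as the effective weight on real data. As $\gamma\to0$, we have $u\to w$, and the limit in (1) is $\gamma C(w,k)+O(\gamma^2)$, in agreement with \eqref{eq:old}.

For larger $\gamma$ the behaviour changes. Maximizing the quadratic $D$ over $u$ shows that every weight diverges if $8k\gamma(\gamma-1)>(1+\gamma)^2$. When $k=1$, this means $\gamma>(5+4\sqrt2)/7\approx1.522$. Just below this value, at $\gamma=1.52$, substitution gives
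\[
\begin{array}{c|ccc}
u&0.55&0.60&0.63\\ \hline
w\text{ (rounded)}&0.702&0.870&0.946\\
D&-0.0016&0.0016&-0.003776
\end{array}
\]
Since $D$ is concave in $u$ and $u$ increases with $w$, the error diverges for every $w\le0.7$ and every $w\ge0.95$. The first range contains the golden-ratio weight. Near $w=0.87$ the error is large but stays bounded.

\section{Conclusion and Future Work}\label{sec:concl}

The error formula for weighted recursive training holds at finite sample sizes, in all rounds and in high dimension. At the optimal weights its accuracy is governed by $d/\neff$, so the real batch need not be large and the sources need not be known exactly.

Several questions remain. Our optimality statement is for weighted likelihood with weights that are constant in time, and does not cover arbitrary learning rules. We assume a known covariate law, and we do not treat detectors whose scores depend on the content of an observation. It would also be useful to extend Theorem~\ref{thm:prop} to nonlinear models.

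\appendix

\section{Proof of Theorem~\ref{thm:main}}

Sections~\ref{app:setup}--\ref{app:local} study one round, conditionally on $\hth_{t-1}=\theta'$. All bounds there are uniform in $\theta'\in\Theta$ unless a restriction is stated. Section~\ref{app:sum} combines the rounds. Throughout, $\kappa$ is below a sufficiently small constant.

\subsection{Setup and Stability}\label{app:setup}

Discard the indices with $a_i=0$. Let $L=\sum_ia_i\ell_i$ be the objective of the round, let $\hth$ be its minimizer, and write $h_i(\theta)=h(X_i,\theta)$. Put
\[
\lambda=1-w,\qquad s=\sqrt{dv},\qquad x=\|\theta'-\ts\|,\qquad \kappa_i=d(a_i+v).
\]
From $v\le\max_ia_i\le\sqrt v$ and \eqref{eq:rt}, we have
\begin{equation}\label{eq:sizes}
s^2\le\kappa,\qquad \kappa_i\le2\kappa,\qquad \frac{\kappa_i}{\sqrt d}\le2s,\qquad \sum_ia_i\kappa_i=2s^2,\qquad wR\le s^2\le2wR .
\end{equation}

\paragraph{Moment notation.}
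Write $U\prec b$ if $(\E\|U\|^p)^{1/p}\le C_p\,b$ for every $p\ge1$, where $C_p$ depends only on $p$ and the constants in the assumptions. By the inequalities of Minkowski and H\"older, such bounds can be added and multiplied.

We have $S_i\prec1$, and $X_i\prec\sqrt d$ by summing over columns. If $u\prec b$ and $\theta\in\Theta$ are independent of observation $i$, then $X_iu\prec b$ and $h_i(\theta)\prec1$. For independent centred vectors $U_i\prec b_i$, symmetrization and the Kahane--Khintchine inequality give the dimension-free bound
\begin{equation}\label{eq:MZ}
\sum_iU_i\prec\Big(\sum_ib_i^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:convex}
The matrix $M=\sum_ia_iX_i^\top X_i$ satisfies $M\prec1$. There is an event $\mathcal G$, with $\mathbf 1_{\mathcal G^c}\prec v$, on which $\nabla^2L(\theta)\succeq I/(4K)$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Let $a=\max_ia_i$. For a unit vector $u$, independence and Jensen's inequality give
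\[
\E\exp\{u^\top Mu/(aK^2)\}\le\prod_i2^{a_i/a}=2^{1/a}.
\]
Use a $1/4$-net of the sphere with at most $9^d$ points. For $\kappa\le1/8$ and $y\ge1$,
\[
\Prob(\|M\|>2K^2y)\le9^d2^{1/a}e^{-y/a}\le e^{-(y-1)/a}.
\]
Thus $M\prec1$, and $\|M\|\le4K^2$ with probability at least $1-e^{-1/a}$.

Let $\varphi(y)=\min\{1,\max\{2-y/\Lambda,0\}\}$ and
\[
F_i(\theta,u)=\varphi(h_i(\theta))\,\varphi(\|X_iu\|)\,u^\top\nabla^2\ell_i(\theta)u .
\]
Then $0\le F_i\le8\Lambda^3$ and $\sum_ia_iF_i\le u^\top\nabla^2L(\theta)u$. By the moment assumptions, we can choose a constant $\Lambda$ such that $\E F_i\ge3/(4K)$ for all $\theta\in\Theta$ and all unit $u$.

Where the cutoffs are nonzero, $\|X_iu\|$ and the first three derivatives of $A$ are bounded by $2\Lambda$. Integrating along a segment therefore gives
\[
|F_i(\theta,u)-F_i(\tilde\theta,\tilde u)|\le C\big(\|X_i(\theta-\tilde\theta)\|+\|X_i(u-\tilde u)\|\big).
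\]
By Cauchy--Schwarz, $\sum_ia_iF_i$ is $C$-Lipschitz in $(\theta,u)$ when $\|M\|\le4K^2$. On that event, its infimum is within $1/(4K)$ of its minimum over a fixed net of at most $C^d$ points.

By Hoeffding's inequality, the minimum over the net is at least $1/(2K)$, except with probability $C^de^{-c'/v}$ for a constant $c'>0$. Since $dv\le\kappa$ is small, this is at most $e^{-c'/(2v)}$. Let $\mathcal G$ be the intersection of the two good events. As $a\le\sqrt v$, we get $\Prob(\mathcal G^c)\le2e^{-c/\sqrt v}$, and hence $\mathbf 1_{\mathcal G^c}\prec v$.
\end{proof}

Cauchy--Schwarz gives $\|\sum_ia_iX_i^\top\psi_i\|^2\le\|M\|\sum_ia_i\|\psi_i\|^2$. So for any vectors $\psi_i\prec b_i$, however dependent,
\begin{equation}\label{eq:CS}
\sum_ia_iX_i^\top\psi_i\prec\Big(\sum_ia_ib_i^2\Big)^{1/2}.
\end{equation}

\paragraph{Population quantities.}
Define
\[
\Psi(\theta)=\E[A(X\theta)-A(X\ts)],\qquad z(\theta)=\nabla\Psi(\theta)-\nabla\Psi(\ts),\qquad z'=z(\theta').
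\]
The function $h(X,\cdot)$ is convex, so on a segment it is dominated by its endpoint values. This justifies differentiation and Taylor expansion under the expectation. The derivatives of $\Psi$ of orders one to four are bounded by $C$ on $\Theta$. Since $\nabla^2\Psi=H\succeq I/K$, we have $\|z(\theta)-z(\tilde\theta)\|\asymp\|\theta-\tilde\theta\|$.

The population objective $\bar L(\theta)=\E[L(\theta)-L(\ts)]$ has gradient
\[
\nabla\bar L(\theta)=z(\theta)-\lambda z' .
\]
Let $\bth$ be its minimizer over $\Theta$. For fixed $\theta$, put $g_i(\theta)=\nabla\ell_i(\theta)-\E\nabla\ell_i(\theta)$. Let
\[
\xi_i=-g_i(\bth),\qquad \xi=\sum_ia_i\xi_i .
\]
Then $\xi_i\prec\sqrt d$, and $\xi\prec s$ by \eqref{eq:MZ}.

We use a standard consequence of the first-order optimality conditions. If $f$ is $\alpha$-strongly convex, $g$ is convex, and $\theta_f,\theta_g$ minimize them over $\Theta$, then
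\begin{equation}\label{eq:perturb}
\|\theta_f-\theta_g\|\le\alpha^{-1}\|\nabla(f-g)(\theta_g)\| .
\end{equation}
Compare $\bar L$ with the convex functions whose gradients are $z(\theta)$ and $z(\theta)-z'$. This gives
\begin{equation}\label{eq:pop}
\|\bth-\ts\|\le Cx,\qquad\|\bth-\theta'\|\le Cw .
\end{equation}

Let $\hth^{(i)}$ minimize $L-a_i\ell_i$ over $\Theta$, chosen as a function of the other observations. Put $\delta=\hth-\bth$ and $\delta^{(i)}=\hth^{(i)}-\bth$.

\begin{lemma}\label{lem:loo}
For every $i$,
\[
\delta,\ \delta^{(i)},\ X_i\delta^{(i)}\prec s,\qquad
\delta-\delta^{(i)}\prec\kappa_i/\sqrt d,\qquad X_i(\delta-\delta^{(i)})\prec\kappa_i .
\]
Moreover, the maximum of $h_i$ over the triangle with vertices $\bth,\hth,\hth^{(i)}$ is $\prec1$.
\end{lemma}

\begin{proof}
On $\mathcal G$, inequality \eqref{eq:perturb} gives
\[
\|\delta\|\le4K\|\xi\|,\qquad\|\delta-\delta^{(i)}\|\le4Ka_i\|\nabla\ell_i(\hth^{(i)})\| .
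\]
By independence, $\nabla\ell_i(\hth^{(i)})\prec\sqrt d$. Off $\mathcal G$, both left sides are at most $2K$. Hence $\delta\prec s$ and $\delta-\delta^{(i)}\prec a_i\sqrt d+v\le\kappa_i/\sqrt d$. The other displayed bounds follow from \eqref{eq:sizes}, from $X_i\prec\sqrt d$, and from the independence of $X_i$ and $\delta^{(i)}$.

Adding the inequalities that define the two minimizers shows that $\ell_i(\hth)\le\ell_i(\hth^{(i)})$. Therefore
\[
h_i(\hth)\le h_i(\hth^{(i)})+K\|S_i\|\,\|X_i(\delta-\delta^{(i)})\|\prec1 .
\]
Finally, $h_i$ is convex, so its maximum over the triangle is attained at a vertex.
\end{proof}

\subsection{A Global Drift Inequality}

Consider the Bregman divergence
\[
V(\theta)=\Psi(\ts)-\Psi(\theta)+\ip{\nabla\Psi(\theta)}{\theta-\ts}.
\]
It satisfies $V(\theta)\asymp\|\theta-\ts\|^2$ and $\nabla V(\theta)=H(\theta)(\theta-\ts)$.

\begin{lemma}\label{lem:drift}
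For every $\theta'\in\Theta$,
\[
\E V(\hth)^2\le(1-w/2)V(\theta')^2+CwR^2 .
\]
\end{lemma}

\begin{proof}
The three-point identity and convexity of $\Psi$ give
\begin{align*}
\ip{z(\theta)-z'}{\theta-\ts}
&=V(\theta)-V(\theta')+\big\{\Psi(\theta)-\Psi(\theta')-\ip{\nabla\Psi(\theta')}{\theta-\theta'}\big\}\\
&\ge V(\theta)-V(\theta').
\end{align*}
With $\ts$ in place of $\theta'$, this reads $\ip{z(\theta)}{\theta-\ts}\ge V(\theta)$. Now $\nabla\bar L=wz+\lambda(z-z')$, and optimality gives $\ip{\nabla L(\hth)}{\hth-\ts}\le0$. Hence
\begin{equation}\label{eq:drift}
V(\hth)-\lambda V(\theta')\le\ip{\nabla\bar L(\hth)}{\hth-\ts}\le-\sum_ia_if_i(\hth),
\qquad f_i(\theta)=\ip{g_i(\theta)}{\theta-\ts}.
\end{equation}

The function $f_i$ equals $\ip{\nabla A(X_i\theta)-S_i}{X_i(\theta-\ts)}$ minus a deterministic $C$-Lipschitz function that vanishes at $\ts$. Lemma~\ref{lem:loo} and \eqref{eq:pop} therefore give
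\begin{align*}
f_i(\hth^{(i)})&\prec x+s, & f_i(\hth)-f_i(\hth^{(i)})&\prec\kappa_i,\\
V(\hth)&\prec(x+s)^2, & V(\hth)-V(\hth^{(i)})&\prec(x+s)\kappa_i .
\end{align*}
By independence, $\E[f_i(\hth^{(i)})V(\hth^{(i)})]=0$. It follows that $|\E[f_i(\hth)V(\hth)]|\le C\kappa_i(x+s)^2$.

Multiply \eqref{eq:drift} by $2V(\hth)$ and take expectations. Using $2\lambda V(\theta')V(\hth)\le\lambda^2V(\theta')^2+V(\hth)^2$ and \eqref{eq:sizes}, we obtain
\[
\E V(\hth)^2\le\lambda^2V(\theta')^2+Cs^2(x^2+s^2)
\le\Big(\lambda^2+\frac w2\Big)V(\theta')^2+\frac{Cs^4}{w}.
\]
The claim follows from $\lambda^2\le1-w$ and $s^2\le2wR$.
\end{proof}

\subsection{Moments of One Step}\label{app:local}

By \eqref{eq:pop}, there is a constant $\eta>0$ such that $\|z'\|\le4\eta$ implies $\|\bth-\ts\|\le1/(2K)$. Put
\[
\Delta=z(\hth)-\lambda z',\qquad\tilde v=\sum_ia_i^2(1-\pi_i)\le v .
\]

\begin{lemma}\label{lem:local}
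Suppose that $\|z'\|\le4\eta$. Then $\Delta\prec s$. For every symmetric matrix $Q$ and trilinear form $T$ of norm at most one,
\begin{align}
\|\E\Delta\|&\le Cs^2(x+\sqrt\kappa),\label{eq:m1}\\
\E\,\Delta^\top Q\Delta&=v\tr(Q\Sigma_0)+\tilde v\tr\{Q(H(\theta')-\Sigma_0)\}+O\big(s^2(x^2+\kappa)\big),\label{eq:m2}\\
\E\,T[\Delta,\Delta,\Delta]&=O(s^2\kappa).\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: expansions.}
The point $\bth$ is interior, so $z(\bth)=\lambda z'$ and $\Delta=z(\hth)-z(\bth)\prec s$. Let $\varepsilon=\nabla L(\hth)$. By \eqref{eq:CS} and Lemma~\ref{lem:loo}, $\varepsilon\prec1$. Also $\varepsilon=0$ unless $\|\delta\|\ge1/(2K)$. Hence $\|\varepsilon\|\le\|\varepsilon\|(2K\|\delta\|)^4\prec s^4$.

Let $\bar H=H(\bth)$, $W_i=\nabla^2\ell_i(\bth)-\bar H$ and $W=\sum_ia_iW_i$. For fixed $y\in\Theta-\bth$, define
\[
q_i(y)=\nabla A(X_i\bth+X_iy)-\nabla A(X_i\bth)-\nabla^2A(X_i\bth)X_iy,\qquad
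\bar q(y)=\E[X_i^\top q_i(y)].
\]
These definitions give the exact identities
\begin{equation}\label{eq:exp}
\varepsilon=-\xi+(\bar H+W)\delta+\sum_ia_iX_i^\top q_i(\delta),\qquad
\Delta=\bar H\delta+\bar q(\delta).
\end{equation}
With $J_i(y)=X_i^\top q_i(y)-\bar q(y)$, they imply
\begin{equation}\label{eq:key}
\Delta-\xi=\varepsilon-W\delta-\sum_ia_iJ_i(\delta).
\end{equation}
Note that $s+\kappa_i\le3\sqrt\kappa$. Taylor's formula and Lemma~\ref{lem:loo} yield
\begin{equation}\label{eq:q}
\begin{aligned}
q_i(\delta)&\prec(s+\kappa_i)^2,&\qquad q_i(\delta)-q_i(\delta^{(i)})&\prec\kappa_i\sqrt\kappa,\\
\bar q(\delta)&\prec s^2,& \bar q(\delta)-\bar q(\delta^{(i)})&\prec\kappa_i\sqrt\kappa .
\end{aligned}
\end{equation}

Let $\theta_i\in\{\ts,\theta'\}$ be the source of observation $i$. Then $\xi_i$ is the centred version of
\begin{equation}\label{eq:score}
X_i^\top\{S_i-\nabla A(X_i\theta_i)\}+X_i^\top\{\nabla A(X_i\theta_i)-\nabla A(X_i\bth)\}.
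\end{equation}
The first term has mean zero given $(X_i,\theta_i)$, and its covariance is $\pi_i\Sigma_0+(1-\pi_i)H(\theta')$. The second term is a function of $(X_i,\theta_i)$ and is $\prec x\sqrt d$ by \eqref{eq:pop}.

\emph{Step 2: linear approximation.}
For a fixed unit vector $u$, we have $W_iu\prec\sqrt d$, so $Wu\prec s$ by \eqref{eq:MZ}. We claim that every fixed matrix $G$ satisfies
\begin{equation}\label{eq:Wxi}
\E\|WG\xi\|^2\le C\|G\|^2s^2\kappa .
\end{equation}
Take $\|G\|=1$ and write $WG\xi=\sum_{i,j}a_ia_jW_iG\xi_j$. Two off-diagonal terms are orthogonal in $L^2$ unless they have the same unordered pair of indices. For $i\ne j$ we have $\E\|W_iG\xi_j\|^2\le Cd^2$. So the off-diagonal part has second moment at most $Cv^2d^2=Cs^4$. By \eqref{eq:CS}, the diagonal part is
\[
\sum_ia_iX_i^\top\{a_i\nabla^2A(X_i\bth)X_iG\xi_i\}-\bar HG\sum_ia_i^2\xi_i
\prec\Big(\sum_ia_i^3d^2\Big)^{1/2}+v\sqrt d\le2s\sqrt\kappa .
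\]
This proves \eqref{eq:Wxi}.

Let $\rho=\delta-\bar H^{-1}\xi$. By \eqref{eq:exp},
\[
(\bar H+W)\rho=\varepsilon-W\bar H^{-1}\xi-\sum_ia_iX_i^\top q_i(\delta).
\]
The last sum is $\prec s\sqrt\kappa$, by \eqref{eq:CS}, \eqref{eq:q} and $\sum_ia_i(s+\kappa_i)^4\le Cs^2\kappa$. On $\mathcal G$ we have $\bar H+W\succeq I/(4K)$, while $\rho\mathbf 1_{\mathcal G^c}\prec sv$. Since $\Delta-\xi=\bar H\rho+\bar q(\delta)$, we conclude that
\begin{equation}\label{eq:rho}
\E\|\rho\|^2+\E\|\Delta-\xi\|^2\le Cs^2\kappa .
\end{equation}

\emph{Step 3: the mean.}
Let $u$ be a fixed unit vector. The pairs $(W_i,\xi_i)$ are independent and centred, so
\[
\E\ip u{W\delta}=\E\ip{Wu}{\rho}+\sum_ia_i^2\,\E\ip{W_iu}{\bar H^{-1}\xi_i}.
\]
The first term is $O(s^2\sqrt\kappa)$. In the second, $W_i$ depends only on $X_i$, and $\E[\xi_i\mid X_i]\prec x\sqrt d$ by \eqref{eq:score}. So the second term is $O(s^2x)$.

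By independence, $\E J_i(\delta^{(i)})=0$. Thus \eqref{eq:q} gives $|\E\ip u{J_i(\delta)}|\le C\kappa_i\sqrt\kappa$. Substituting in \eqref{eq:key} and using \eqref{eq:sizes} proves \eqref{eq:m1}.

\emph{Step 4: the second moment.}
Now take $u=Q\xi$. A product of three independent or repeated centred factors has mean zero unless all three indices coincide. Hence
\[
\E\ip u{W\delta}=\E\ip{WQ\xi}{\rho}+\sum_ia_i^3\,\E\ip{Q\xi_i}{W_i\bar H^{-1}\xi_i}=O(s^2\kappa),
\]
by \eqref{eq:Wxi}, \eqref{eq:rho} and $W_i\prec d$.

The vector $u^{(i)}=u-a_iQ\xi_i$ is independent of observation $i$, and $u^{(i)}\prec s$. Therefore $\E\ip{u^{(i)}}{J_i(\delta^{(i)})}=0$, and
\[
\E\ip u{J_i(\delta)}=\E\ip{a_iQ\xi_i}{J_i(\delta)}+\E\ip{u^{(i)}}{J_i(\delta)-J_i(\delta^{(i)})}=O(\kappa_i\kappa).
\]
Here we used \eqref{eq:q}, together with $a_iQ\xi_i\prec\kappa_i$, $a_iX_iQ\xi_i\prec\kappa_i$ and $X_iu^{(i)}\prec s$.

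By \eqref{eq:key}, it follows that $\E\ip{Q\xi}{\Delta-\xi}=O(s^2\kappa)$. With \eqref{eq:rho}, this gives
\[
\E\,\Delta^\top Q\Delta=\sum_ia_i^2\,\E\,\xi_i^\top Q\xi_i+O(s^2\kappa).
\]
The two terms of \eqref{eq:score} are uncorrelated, and \eqref{eq:m2} follows.

\emph{Step 5: the third moment.}
We have $\E T[\xi,\xi,\xi]=\sum_ia_i^3\E T[\xi_i,\xi_i,\xi_i]=O(s^2\kappa)$. By \eqref{eq:rho} and $\xi,\Delta\prec s$, replacing $\xi$ by $\Delta$ changes this by $O(s^3\sqrt\kappa)=O(s^2\kappa)$.
\end{proof}

We next pass to a statement valid on all of $\Theta$. Let $\chi(z)\in[0,1]$ be a fixed smooth function of $\|z\|^2$ that equals one for $\|z\|\le\eta$ and zero for $\|z\|\ge2\eta$. For a symmetric $j$-linear form $T$, put
\[
\phi_T(z)=\chi(z)\,T[z,\dots,z].
\]
If $j\le3$ and $\|T\|\le1$, then $\phi_T$ and its first two derivatives are bounded by $C$. We identify bilinear forms with matrices.

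\begin{lemma}\label{lem:test}
Let $\|T\|\le1$ and $\theta'\in\Theta$. If $j=1$, then
\[
\E\phi_T(z(\hth))=\lambda\phi_T(z')+O(s^2+wx^2).
\]
If $j\in\{2,3\}$, there is a vector $b_T$ that does not depend on $\theta'$, with $\|b_T\|\le C$, such that
\begin{align*}
\E\phi_T(z(\hth))={}&\lambda^j\phi_T(z')+\mathbf 1_{\{j=2\}}\,v\tr(T\Sigma_0)+s^2\chi(z')\ip{b_T}{z'}\\
&+O\big(s^2(x^2+\kappa)+wx^4\big).
\end{align*}
\end{lemma}

\begin{proof}
Suppose first that $\|z'\|\le\eta/2$. Then $\chi(z(\hth))=1$ unless $\|\Delta\|>\eta/2$, which has probability $O(s^4)=O(s^2\kappa)$. As $z$ is bounded on $\Theta$, we may drop the cutoff and expand $T$ at $\lambda z'+\Delta$.

The case $j=1$ follows from \eqref{eq:m1}. For $j=2,3$, the term linear in $\Delta$ has expectation $O(xs^2(x+\sqrt\kappa))=O(s^2(x^2+\kappa))$.

For $j=2$, Taylor's formula gives $H(\theta')-\Sigma_0=\nabla^3\Psi(\ts)[\Sigma_0^{-1}z']+O(x^2)$ in operator norm. So \eqref{eq:m2} proves the claim with
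\[
s^2\ip{b_T}z=\tilde v\tr\big(T\,\nabla^3\Psi(\ts)[\Sigma_0^{-1}z]\big).
\]
For $j=3$, apply \eqref{eq:m2} to the matrix $T[z']$, whose norm is $O(x)$, and use \eqref{eq:m3}. This proves the claim with
\[
s^2\ip{b_T}z=3\lambda v\tr(T[z]\Sigma_0).
\]
In both cases $\|b_T\|\le C$, because $s^2=dv$.

Now suppose that $\|z'\|>\eta/2$. Then $x\ge c$, so it suffices to show that
\[
\E\phi_T(z(\hth))-\phi_T(z')=O(w+s^2).
\]
If $\|z'\|\le4\eta$, expand $\phi_T$ at $\lambda z'$. Lemma~\ref{lem:local} gives $\E\phi_T(z(\hth))=\phi_T(\lambda z')+O(s^2)$, and $\phi_T(\lambda z')=\phi_T(z')+O(w)$. If $\|z'\|>4\eta$, then $\phi_T(z')=0$ and $|\phi_T(z(\hth))|\le C\|\hth-\theta'\|^2$. By \eqref{eq:pop} and Lemma~\ref{lem:loo}, the last quantity has mean $O(w^2+s^2)$.
\end{proof}

\subsection{Combining the Rounds}\label{app:sum}

Expectations are now unconditional. Put $x_t=\|\hth_t-\ts\|$, $z_t=z(\hth_t)$ and $\alpha=d/n_0$. For a symmetric $j$-linear form $T$ with $\|T\|\le1$, define
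\[
e_t(T)=\E\phi_T(z_t)-\mathbf 1_{\{j=2\}}\,r_t\tr(T\Sigma_0).
\]

\paragraph{Initialization.}
We have $\E x_0^4\le C\alpha^2$. Also $|e_0(T)|\le C\alpha$ for $j=1$, and $|e_0(T)|\le C\alpha^2$ for $j=2,3$. If $\alpha$ is small, these bounds are Lemmas~\ref{lem:loo} and~\ref{lem:test} for a round with $a_i=1/n_0$, $\pi_i=1$ and $\theta'=\ts$. Otherwise they hold because $\Theta$ is bounded.

\paragraph{Fourth moments.}
Iterating Lemma~\ref{lem:drift} and using $1-w/2\le(1-w/4)^2$ gives
\begin{equation}\label{eq:fourth}
\E x_t^4\le C\zeta_t^2,\qquad\E x_t^2\le C\zeta_t .
\end{equation}

\paragraph{Truncated moments.}
We use the following fact, which is proved by induction. Suppose that positive numbers $\beta_t$ satisfy $\beta_t\ge(1-w/2)\beta_{t-1}$. If
\[
|e_0|\le C\beta_0,\qquad|e_t|\le\lambda|e_{t-1}|+Cw\beta_{t-1},
\]
then $|e_t|\le2C\beta_t$ for all $t$. Both $\beta_t=\zeta_t$ and $\beta_t=\zeta_t(\zeta_t+\kappa)$ meet the condition. Recall also that $s^2\le2wR\le2w\zeta_{t-1}$.

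For $j=1$, Lemma~\ref{lem:test} and \eqref{eq:fourth} give $|e_t(T)|\le\lambda|e_{t-1}(T)|+Cw\zeta_{t-1}$. Hence
\[
\|\E[\chi(z_t)z_t]\|\le C\zeta_t .
\]
For $j=2,3$, this bound controls the term containing $b_T$. Using Lemma~\ref{lem:test}, \eqref{eq:fourth} and the recursion \eqref{eq:rt}, we get
\[
|e_t(T)|\le\lambda^j|e_{t-1}(T)|+Cw\,\zeta_{t-1}(\zeta_{t-1}+\kappa).
\]
Therefore
\begin{equation}\label{eq:et}
|e_t(T)|\le C\zeta_t(\zeta_t+\kappa),\qquad j=2,3 .
\end{equation}

\paragraph{Proof of \eqref{eq:main}.}
Let $y=\theta-\ts$ and $z=z(\theta)$. Uniformly on $\Theta$,
\[
z=\Sigma_0y+\tfrac12\nabla^3\Psi(\ts)[y,y]+O(\|y\|^3).
\]
Solving for $y$ and squaring gives
\[
\|y\|^2=z^\top\Sigma_0^{-2}z-\nabla^3\Psi(\ts)[\Sigma_0^{-2}z,\Sigma_0^{-1}z,\Sigma_0^{-1}z]+O(\|y\|^4).
\]
Multiplying the two polynomial terms by $\chi(z)$ changes them by $O(\|y\|^4)$, since $\chi(z)\ne1$ implies $\|y\|\ge c$. After symmetrization, they are given by forms of norm at most $C$. Put $\theta=\hth_t$ and apply \eqref{eq:fourth} and \eqref{eq:et}. Since $\tr(\Sigma_0^{-2}\Sigma_0)=\tr(\Sigma_0^{-1})$, this proves \eqref{eq:main}.

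\paragraph{Proof of \eqref{eq:lower}.}
Apply Lemma~\ref{lem:test} with $j=2$ and $T=I$. We have $v\tr(\Sigma_0)\ge s^2/K$ and $Cx\le1/(4K)+KC^2x^2$. For small $\kappa$, it follows that
\[
\E\phi_I(z_t)-\E\phi_I(z_{t-1})\ge\frac{s^2}{2K}-C(w+s^2)\,\Err_{t-1}.
\]
The left side telescopes and $\phi_I$ is bounded. Averaging over $t$ gives
\[
\limsup_{t\to\infty}\Err_t\ge\frac{cs^2}{w+s^2}\ge\frac{cR}{1+R},
\]
where we used $s^2\ge wR$. This completes the proof. \qed

\section{Proofs of Theorem~\ref{thm:weights} and Corollary~\ref{cor:labelled}}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
The number $w^\star\in(0,1)$ solves $(w^\star)^2=k_\pi(1-w^\star)$. Thus \eqref{eq:opt} gives
\[
0<a_i^\star\le\frac1\neff,\qquad\sum_ia_i^\star=1,\qquad
\sum_ia_i^\star\pi_i=\frac{nw^\star+m(w^\star)^2}{\neff}=w^\star .
\]
For any weight vector $a$, we have $\ip a{a^\star}=\{w^\star+(1-w^\star)w\}/\neff$. Consequently,
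\[
v=\|a-a^\star\|^2+2\ip a{a^\star}-\|a^\star\|^2
=\|a-a^\star\|^2+\frac{2w-w^2+(w-w^\star)^2}{\neff}.
\]
So $r_\infty\ge1/\neff$, with equality only at $a=a^\star$.

Put $R^\star=d/\neff$. At $a^\star$ we have $\kappa\le R=R^\star$, so the first bound is \eqref{eq:relative}.

For the second bound, let $c_1$ be the constant in \eqref{eq:lower}. We may assume that $KR^\star\le c_1$. If $R\ge KR^\star/c_1$, then \eqref{eq:lower} gives
\[
\limsup_t\Err_t\ge KR^\star\ge\tr(\Sigma_0^{-1})/\neff .
\]
Otherwise $R\le CR^\star$, and the bound follows from \eqref{eq:relative} and $r_\infty\ge1/\neff$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:labelled}]
For (1), both $\zeta_t$ and $\kappa$ are at most a multiple of $d/n$, with a factor depending on $w$ and $k$ that is locally bounded in $k$. If $\kappa\le c$, apply \eqref{eq:main}. Otherwise $d/n$ is bounded below, and the claim holds because $\Theta$ is bounded.

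Part (2) is Theorem~\ref{thm:weights} with $\pi_i\in\{0,1\}$. For (3), we have $\kappa=d/(n+m)$ and $R=\frac{k+1}{k+2}\cdot\frac dn\ge\frac d{2n}$, so \eqref{eq:lower} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:prop}}

Constants in this section may depend on $w$, $k$ and $\gamma$. The right side of \eqref{eq:u} increases from $0$ to $\infty$ on the stated interval, so $u$ is well defined. Write $\bar u=1-u$.

\paragraph{An exact recursion.}
Let $N=n+m$, and let $Z$ be the $N\times d$ design of one round, with rows $x_i^\top$. Let $B=\operatorname{diag}(a_i)$, and let $P$ be the diagonal projection on the synthetic rows. Put
\[
M=Z^\top BZ,\qquad\Gamma=M^{-1}Z^\top B .
\]
With $\epsilon$ the standard Gaussian noise vector,
\[
\hth_t-\ts=\Gamma PZ(\hth_{t-1}-\ts)+\Gamma\epsilon .
\]
Let $g$ be the first column of $Z$. Independence and rotational invariance give
\begin{equation}\label{eq:linrec}
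\Err_t=\beta_n\Err_{t-1}+\nu_n,\qquad\beta_n=\E\|\Gamma Pg\|^2,\qquad\nu_n=\E\|\Gamma\|_F^2 .
\end{equation}

All $a_i$ are of order $1/N$, and $d/N$ has a limit in $(0,1)$. We use two standard facts about Gaussian matrices of this shape \citep{davidson,chendongarra}. First, the eigenvalues of $Z^\top Z/N$ lie in a fixed compact subset of $(0,\infty)$ except with exponentially small probability. Second, each fixed positive or negative moment of its extreme eigenvalues is bounded for large $N$. Both facts also hold after a row or column is deleted. Hence the variables inside the expectations in \eqref{eq:linrec} are uniformly integrable, and it suffices to find their limits in probability.

\paragraph{Leverages and the noise term.}
Let $M_i=M-a_ix_ix_i^\top$ and $\tau_j=\tr(M^{-j})$ for $j=1,2$. Write $\sim$ when a ratio tends to one in probability, uniformly in $i$. Concentration of Gaussian quadratic forms, a union bound and eigenvalue interlacing give $x_i^\top M_i^{-j}x_i\sim\tau_j$. By the Sherman--Morrison formula,
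\[
a_ix_i^\top M^{-1}x_i\sim l_i:=\frac{a_i\tau_1}{1+a_i\tau_1},\qquad
\omega_i:=a_i^2x_i^\top M^{-2}x_i\sim l_i^2\,\frac{\tau_2}{\tau_1^2}.
\]
Here $\omega_i$ is the squared norm of the $i$-th column of $\Gamma$.

The leverages $a_ix_i^\top M^{-1}x_i$ sum to $d$. The numbers $l_i$ take one value on real rows and one on synthetic rows, and the ratio of their odds tends to $w/\{k(1-w)\}$. By \eqref{eq:u} and monotonicity, the two values converge to $\gamma u$ and $\gamma k\bar u$, respectively. Both limits are less than one. Hence
\[
\frac1d\sum_il_i^2\to\sigma:=\gamma(u^2+k\bar u^2)<1 .
\]

The identity $\sum_i\omega_i/a_i=\tau_1$ gives $(\tau_2/\tau_1^2)\sum_il_i(1-l_i)\to1$. Thus $d\tau_2/\tau_1^2\to1/(1-\sigma)$, and
\begin{equation}\label{eq:omega}
\sum_{i\text{ real}}\omega_i\to\frac{\gamma u^2}{1-\sigma},\qquad
\sum_{i\text{ synthetic}}\omega_i\to\frac{\gamma k\bar u^2}{1-\sigma}.
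\end{equation}
In particular, $\nu_n\to\sigma/(1-\sigma)$.

\paragraph{The contraction factor.}
Write $Z=[g,Z']$. Define $\Gamma'$, $l_i'$, $\omega_i'$ and $\tau_1'$ from $Z'$. These are independent of $g$ and obey the same limits as above. Put $\Omega=B(I-Z'\Gamma')$, so that $0\preceq\Omega\preceq B$. Block elimination in the normal equations shows that
\[
\Gamma Pg=\begin{pmatrix}b\\ \Gamma'(P-bI)g\end{pmatrix},\qquad b=\frac{g^\top\Omega Pg}{g^\top\Omega g}.
\]

We have $\Omega_{ii}\sim a_i(1-l_i')=l_i'/\tau_1'$. So $\tr\Omega$ is of order one, while $\|\Omega\|_F=O(N^{-1/2})$. Conditioning on $Z'$ gives
\[
b=\frac{\tr(\Omega P)}{\tr\Omega}+o_p(1)
=\frac{\sum_{i\text{ synthetic}}l_i'}{\sum_il_i'}+o_p(1)\to\bar u .
\]
Since $\|\Gamma'\|=O_p(N^{-1/2})$, we may replace $b$ by $\bar u$ in the second block. Conditioning again and using \eqref{eq:omega},
\[
\|\Gamma'(P-\bar uI)g\|^2=\sum_i(P_{ii}-\bar u)^2\omega_i'+o_p(1)\to\frac{\gamma(1+k)u^2\bar u^2}{1-\sigma}.
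\]
Therefore
\[
1-\beta_n\to1-\bar u^2-\frac{\gamma(1+k)u^2\bar u^2}{1-\sigma}
=\frac{u(2-u)-\gamma u^2-2\gamma ku\bar u^2}{1-\sigma}=\frac{uD}{1-\sigma}.
\]

If $D>0$, then $\beta_n<1$ for large $n$, and \eqref{eq:linrec} gives $\lim_t\Err_t=\nu_n/(1-\beta_n)\to\sigma/(uD)$. If $D<0$, then $\beta_n>1$ and $\nu_n>0$ for large $n$, so $\Err_t\ge\beta_n^{t-1}\nu_n\to\infty$. \qed

\begin{thebibliography}{99}\small

\bibitem[Alemohammad et~al.(2024)]{alemohammad}
Alemohammad, S., et al. (2024). Self-consuming generative models go MAD. \emph{International Conference on Learning Representations}.

\bibitem[Amin et~al.(2026)]{amin}
Amin, K., Bie, A., Kong, W., Syed, U. and Vassilvitskii, S. (2026). Learning from synthetic data: Limitations of ERM. arXiv:2601.15468.

\bibitem[Bakshi and Chakraborty(2026)]{bakshi}
Bakshi, S. and Chakraborty, S. (2026). From collapse to improvement: Statistical perspectives on the evolutionary dynamics of iterative training on contaminated sources. arXiv:2602.10531.

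\bibitem[Barzilai and Shamir(2025)]{barzilai}
Barzilai, D. and Shamir, O. (2025). When models don't collapse: On the consistency of iterative MLE. \emph{Advances in Neural Information Processing Systems}.

\bibitem[Bertrand et~al.(2024)]{bertrand}
Bertrand, Q., Bose, A.~J., Duplessis, A., Jiralerspong, M. and Gidel, G. (2024). On the stability of iterative retraining of generative models on their own data. \emph{International Conference on Learning Representations}.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet}
Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{Journal of Machine Learning Research}, 2, 499--526.

\bibitem[Chardon et~al.(2024)]{chardon}
Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

\bibitem[Chen and Teboulle(1993)]{chenteboulle}
Chen, G. and Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization}, 3, 538--543.

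\bibitem[Chen and Dongarra(2005)]{chendongarra}
Chen, Z. and Dongarra, J.~J. (2005). Condition numbers of Gaussian random matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 27, 603--620.

\bibitem[Davidson and Szarek(2001)]{davidson}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366.

\bibitem[Dey and Donoho(2024)]{dey}
Dey, A. and Donoho, D. (2024). Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812.

\bibitem[El~Karoui et~al.(2013)]{elkaroui}
El~Karoui, N., Bean, D., Bickel, P.~J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proceedings of the National Academy of Sciences}, 110, 14557--14562.

\bibitem[Garg et~al.(2025)]{garg}
Garg, A., Bhattacharya, S. and Sur, P. (2025). Preventing model collapse under overparametrization: Optimal mixing ratios for interpolation learning and ridge regression. arXiv:2509.22341.

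\bibitem[Gerstgrasser et~al.(2024)]{gerstgrasser}
Gerstgrasser, M., et al. (2024). Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413.

\bibitem[He et~al.(2025)]{he}
He, H., Xu, S. and Cheng, G. (2025). Recursive learning without collapse: A weighting-based stabilization framework. arXiv:2502.18049. To appear in \emph{Journal of the Royal Statistical Society, Series B}.

\bibitem[Jin and Yu(2026)]{jin}
Jin, Y. and Yu, M. (2026). Maximum likelihood estimation for entity ranking under iterative synthetic data augmentation. arXiv:2609.32987.

\bibitem[Ostrovskii and Bach(2021)]{ostrovskii}
Ostrovskii, D.~M. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. \emph{Electronic Journal of Statistics}, 15, 326--391.

\bibitem[Shumailov et~al.(2024)]{shumailov}
Shumailov, I., Shumaylov, Z., Zhao, Y., Papernot, N., Anderson, R. and Gal, Y. (2024). AI models collapse when trained on recursively generated data. \emph{Nature}, 631, 755--759.

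\bibitem[Talay and Tubaro(1990)]{talay}
Talay, D. and Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Analysis and Applications}, 8, 483--509.

\bibitem[Wu et~al.(2026)]{wu}
Wu, Y., Zhou, K. and Su, W. (2026). When does model collapse occur in structured interactive learning? arXiv:2605.20151.

\end{thebibliography}

\end{document}
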